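\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{How many virtual crossings separate the two bridge numbers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual knot has two bridge numbers: $b_1$ counts overbridges, and $b_2$ counts local maxima of a planar diagram. They agree for classical knots. We show that $b_2$ is bounded by a function of $b_1$ on the knots with at most $k$ virtual crossings if and only if $k\le 2$. With one virtual crossing we have the sharp inequality $b_2\le b_1+1$, and with two we have $b_2\le 5b_1+9$. With three, there are knots with $b_1=1$ and $b_2$ arbitrarily large. We also show that $b_1$ does not bound $b_2$ in genus one, and that making one crossing of a classical diagram virtual lowers the first bridge number by at most one.
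\end{abstract}

\section{Introduction}

The bridge number of a knot in 3-space can be found either by minimizing the number of overbridges in a diagram or by minimizing the number of local maxima. Both recipes make sense for Kauffman's virtual knots \cite{Kau}, but there they define different invariants $b_1\le b_2$, called the \textit{first} and the \textit{second bridge number} \cite{HKK,NS}. The virtual trefoil, for instance, has $b_1=1$ and $b_2=2$.

Pongtanapaisan, Vo and Nguyen \cite{PVN} used biquandle colorings to prove that $b_2-b_1$ is unbounded. Khandhawit, Pongtanapaisan and Wang \cite{KPW} then studied which pairs $(b_1,b_2)$ occur, and suggested reading the gap as a measure of how far a knot is from being classical. The examples in both papers are long connected sums, in which each additional unit of the gap comes with additional virtual crossings. The data set of \cite{PVN} lies at the other extreme, since each of its virtual knots is drawn with a single virtual crossing. This contrast suggests a question. How many virtual crossings does it take before $b_1$ stops controlling $b_2$?

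The answer is three. Write $v(K)$ for the least number of virtual crossings in a diagram of $K$. We prove the following.
\begin{itemize}
\item If $v(K)\le 1$, then $b_2(K)\le b_1(K)+1$ (Theorem \ref{thm:one}).
\item If $v(K)\le 2$, then $b_2(K)\le 5b_1(K)+9$ (Theorem \ref{thm:two}).
\item Among knots with $v(K)=3$ and any prescribed value of $b_1$, the number $b_2$ is unbounded (Theorem \ref{thm:three}).
\end{itemize}
The last statement strengthens the separation theorem of \cite{PVN}. It also holds with ``genus one'' in place of $v(K)=3$ (Theorem \ref{thm:torus}). We know of no earlier bounds like the first two. The difficulty in proving them is that a diagram with few overbridges and a diagram with few virtual crossings may look nothing alike.

Turning to the data, the authors of \cite{PVN} found almost no 1-bridge knots among their virtual knots, and asked whether their way of generating them is responsible. Corollary \ref{cor:data} shows that it imposes a strong restriction: from a nontrivial classical knot, it can produce a 1-bridge knot only if the classical knot is 2-bridge.

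\subsection*{Plan of the paper}
Section \ref{sec:prelim} describes both bridge numbers in terms of knots in thickened surfaces. Section \ref{sec:covers} bounds $b_2$ from below by linking numbers in finite covers and constructs the examples. Section \ref{sec:walls} shows how to simplify the position of an annulus or a disk without adding critical points to the knot. Section \ref{sec:upper} uses this to prove the upper bounds. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Virtual knots and their representatives}

Let $I=[0,1]$. A \textit{representative} of a virtual knot $K$ is a knot in $\Sigma\times I$, with $\Sigma$ a closed connected oriented surface, whose diagram on $\Sigma$ gives a Gauss code of $K$. We denote it by $K$ as well. It is \textit{minimal} if $\Sigma$ has the least possible genus, which is called the \textit{genus} $g(K)$. Genus zero means that $K$ is classical.

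Suppose that, after an isotopy, $K$ misses $c\times I$ for an essential simple closed curve $c$. We can then \textit{destabilize}: cut along this annulus, cap off with two copies of $D^2\times I$, and keep the component containing $K$. We use two known results.

\begin{theorem}[Kuperberg \cite{Kup}]\label{thm:kup}
A representative that is not minimal can be destabilized. The minimal representative is unique up to isotopy and orientation-preserving diffeomorphism of $\Sigma$.
\end{theorem}

\begin{theorem}[Manturov \cite{Man}; Boden--Rushworth {\cite[Theorem 10]{BR}}]\label{thm:br}
In any diagram of $K$, one can make some (possibly none) of the classical crossings virtual so that the result is still a diagram of $K$ and its Carter surface has genus $g(K)$.
\end{theorem}

Here the \textit{Carter surface} is obtained by thickening the diagram to a ribbon surface, whose bands miss each other at the virtual crossings, and capping the boundary with disks.

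A diagram on $S^2$ with $k$ virtual crossings also has a \textit{standard representative} of genus $k$. Replace a small disk around the $i$th virtual crossing by a one-holed torus $H_i$, through which the two strands run disjointly. There are simple closed curves $a_i,a_i'\subset H_i$ that meet each other once and each meet the diagram once. In particular, $g(K)\le v(K)$.

\subsection{The bridge numbers: two kinds of height}

Let $Q$ be a compact oriented surface. A \textit{height function} on $Q\times I$ is the $I$-coordinate of any product structure with the same top, bottom and orientation. Changing the product structure on $\Sigma\times I$ does not change the virtual knot, because an orientation-preserving diffeomorphism that preserves the top is isotopic to a product \cite{Wal}. We set $b_1=1$ for the unknot, and we round corners without comment.

\begin{lemma}\label{lem:heights}
Let $K\subset\Sigma\times I$ be a representative.
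\begin{enumerate}
\item[(a)] If a height function is Morse on $K$ with $b$ local maxima, then $b_1(K)\le b$.
\item[(b)] If a function $f:\Sigma\to\mathbb R$, pulled back to $\Sigma\times I$, is Morse on $K$ with $b$ local maxima, then $b_2(K)\le b$.
\end{enumerate}
If the representative is minimal, then each of the two bounds is attained after an isotopy.
\end{lemma}

\begin{proof}
(a) As for classical knots, raise the maxima above the minima, and flatten the upper and the lower arcs onto a level between them. Conversely, lifting the overbridges of a diagram on $\Sigma$ gives one maximum for each. Making crossings virtual does not increase the number of overbridges, so Theorems \ref{thm:kup} and \ref{thm:br} show that $b_1(K)$ is attained in the minimal representative. This was observed in \cite{Che,BR}.

(b) We may assume that the crossings are not critical points. Draw each crossing in the plane at the height given by $f$, with the correct sign and with each strand going up or down as $f$ prescribes. Join the crossings by arcs whose heights follow $f$, and declare all new crossings virtual. This diagram of $K$ has $b$ maxima. Conversely, apply Theorem \ref{thm:br} to a planar diagram with $b_2(K)$ maxima. Pull the height of the plane back to the ribbon surface, extend it over the capping disks, and use Theorem \ref{thm:kup}.
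\end{proof}

For a classical knot, it follows that both $b_1$ and $b_2$ are the usual bridge number.

\section{Estimation from covers: three virtual crossings}\label{sec:covers}

Fix an odd prime $p$. Let $K\subset\Sigma\times I$ be oriented, and let $\rho:\pi_1(\Sigma)\to G$ be a surjection onto a finite group of exponent $p$ that kills the class of $K$. In the corresponding cover $\widetilde\Sigma\times I$, the knot lifts to a closed curve $\widetilde K$.

\begin{definition}
For $\gamma\in G\setminus\{1\}$, let $\ell(\gamma)$ be the signed number of crossings at which $\widetilde K$ passes over $\gamma\widetilde K$. Let $S_\rho(K)$ be the set of those $\gamma$ with $\ell(\gamma)\ne0$.
\end{definition}

The $\ell(\gamma)$ are linking numbers, so isotopies of $K$ preserve them. They are a form of Fiedler's state sum \cite{Fie}. The next proof cuts a surface along essential level curves, an idea that Ozawa used to bound the representativity of a classical knot by its bridge number \cite{Oza}.

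\begin{proposition}\label{prop:lower}
Suppose that $\Sigma$ has genus $g\ge1$, and put $V=H_1(\Sigma;\mathbb F_p)/\langle[K]\rangle$. Assume that the natural map $\pi_1(\Sigma)\to V$ factors through $\rho$, and that the image of $S_\rho(K)$ spans $V$. Then $g(K)=g$ and
\[
b_2(K)\ \ge\ \frac1{4g}\sqrt{\frac{|S_\rho(K)|}{p}}.
\]
\end{proposition}

\begin{proof}
If the representative were not minimal, some diagram of it would miss an essential simple closed curve. The loops in this diagram would then span a proper subspace of $H_1(\Sigma;\mathbb F_p)$ containing $[K]$. Every element of $S_\rho(K)$ is the image of such a loop, which contradicts the assumption. Thus $g(K)=g$.

By Lemma \ref{lem:heights}, we may assume that some $f:\Sigma\to\mathbb R$ has $b_2(K)$ maxima on $K$. Perturb $f$ to a Morse function with distinct critical values. Its Reeb graph has first Betti number $g$. Deleting the trees that hang from this graph leaves a circle if $g=1$, and a trivalent graph with $2g-2$ vertices if $g\ge2$. Let $\Gamma\subset\Sigma$ be the preimage of a regular point of the circle in the first case, and of the $2g-2$ vertices in the second. The hanging trees correspond to disks, so $\Sigma\setminus\Gamma$ is a union of open annuli. We may assume that $\Gamma$ misses the crossings.

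Each level of $f$ meets $K$ at most $2b_2(K)$ times. Hence $\Gamma$ cuts the diagram of $K$ into $N\le 4g\,b_2(K)$ pieces. Each of the corresponding $N$ pieces of $\widetilde K$ lies in one component of the preimage of an annulus. The stabilizer of such a component is cyclic, and so has order at most $p$. If the $i$th piece crosses the $\gamma$-translate of the $j$th piece, then $\gamma$ carries the component containing the $j$th piece to the component containing the $i$th. For each pair $(i,j)$, at most $p$ elements do this. Therefore $|S_\rho(K)|\le pN^2$.
\end{proof}

We now prepare the examples. Take the usual diagram of the trefoil and make all three crossings virtual. The standard representative is a simple closed curve $K_0$ on the genus three surface $\Sigma=P\cup H_1\cup H_2\cup H_3$, where $P$ is a pair of pants. The curve meets $P$ in six arcs, and each of them joins two different boundary circles of $P$.

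Choose a short subarc $\alpha_0$ in the interior of one of these arcs. Starting from $\alpha_0$, the curve $K_0$ runs through
\[
e_1,\ \beta_1,\ e_2,\ \beta_2,\ \dots,\ \beta_5,\ e_6,
\]
where the $\beta_j$ are the other five arcs in $P$, and $e_i,e_{i+3}$ are the two arcs in $H_i$. Our knots are obtained by replacing $\alpha_0$ with a long overbridge in $P$.

\begin{theorem}\label{thm:three}
For every $m\ge1$ and every odd prime $p$, there is a virtual knot $K_{m,p}$ with
\[
v(K_{m,p})=3,\qquad b_1(K_{m,p})=m,\qquad b_2(K_{m,p})\ge \sqrt{5p}/12 .
\]
\end{theorem}

\begin{proof}
The $e_j$ form a basis of $H_1(\Sigma,P)\cong H_1(\Sigma)$, and $[K_0]=e_1+\dots+e_6$. So $V=H_1(\Sigma;\mathbb F_p)/\langle[K_0]\rangle$ has basis $e_1,\dots,e_5$.

\medskip
\textbf{Claim 1}: The map $\pi_1(\Sigma)\to V$ factors through a surjection $\rho$ onto a finite group of exponent $p$, with $\rho(K_0)=1$ and $|\rho(\pi_1P)|=p^2$.

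The group $\pi_1(\Sigma)$ has generators $x_1,\dots,x_6$ with $[x_j]=\pm e_j$, and one relation $z_1z_2z_3=1$. Here $z_i$ is a commutator of $x_i$ and $x_{i+3}$, and the $z_i$ generate $\pi_1(P)$. Let $\omega_i=\pm e_i\wedge e_{i+3}\in\Lambda^2V$ be the wedge product corresponding to $z_i$. Since $e_3\wedge e_6=-e_3\wedge(e_1+e_2+e_4+e_5)$, the three $\omega_i$ are linearly independent.

Put $W=\Lambda^2V/\langle\omega_1+\omega_2+\omega_3\rangle$, and give $V\times W$ the product
\[
(u,w)(u',w')=\bigl(u+u',\ w+w'+\tfrac12u\wedge u'\bigr).
\]
This group has exponent $p$, and the commutator of the two displayed elements is $(0,u\wedge u')$. So $\rho(x_j)=([x_j],w_j)$ defines a homomorphism for any $w_j\in W$, with $\rho(z_i)=(0,\omega_i)$. Hence $|\rho(\pi_1P)|=p^2$. The element $\rho(K_0)$ lies in $0\times W$, and $x_1$ has exponent sum $\pm1$ in $K_0$. We can therefore choose $w_1$ so that $\rho(K_0)=1$. Let $G$ be the image of $\rho$.

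\medskip
\textbf{Claim 2}: There is a knot $K$ homotopic to $K_0$, with one overbridge and three virtual crossings, such that $|S_\rho(K)|\ge5p^2$ and $S_\rho(K)$ spans $V$.

Let $\widetilde P\subset\widetilde\Sigma$ be a component of the preimage of $P$, and let $\widetilde\alpha_0\subset\widetilde P$ be a lift of $\alpha_0$. The arcs $\beta_j$ have $5p^2$ lifts in $\widetilde P$. Each lift joins two different boundary circles, so intersection with it is a nonzero functional on $H_1(\widetilde P;\mathbb Z)$. Finitely many hyperplanes do not cover a lattice. Hence there is a loop $\widetilde\delta$ in $\widetilde P$, based at the terminal point of $\widetilde\alpha_0$, that has nonzero intersection number with all $5p^2$ lifts. Let $\delta$ be its image in $P$, which we may take to miss the initial point of $\alpha_0$.

Drag the terminal point of $\alpha_0$ once around $\delta$ by an ambient isotopy of $P$ fixing the initial point. This turns $\alpha_0$ into an embedded arc $\alpha$ with the same endpoints, homotopic to $\alpha_0\delta$. Let $K=(K_0\setminus\alpha_0)\cup\alpha$, with $\alpha$ passing over at every crossing. Since $\alpha\subset P\subset S^2$, this knot has a diagram with one overbridge and three virtual crossings. In the claim, ``homotopic'' is meant modulo $\ker\rho$: the classes of $K$ and $K_0$ differ by $\delta$, which is null-homologous and satisfies $\rho(\delta)=1$. So $[K]=[K_0]$ and $\rho(K)=1$, which is all that we use.

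Let $\widetilde K$ be the lift whose overbridge has the same endpoints as $\widetilde\alpha_0$. Each translate $\gamma\widetilde K$ contains exactly one lift of $\beta_j$. If that lift lies in $\widetilde P$, then $\gamma$ maps to $-(e_1+\dots+e_j)$ in $V$. If $\gamma\widetilde K$ meets $\widetilde P$ in a lift of the arc containing $\alpha$, then $\gamma$ maps to $0$. The five partial sums form a basis of $V$, so they are distinct and nonzero. Thus the $5p^2$ lifts lie on different translates $\gamma\widetilde K$, and each of these translates meets $\widetilde P$ in that lift only. For these $\gamma$, the number $\ell(\gamma)$ is, up to sign, the intersection number of $\widetilde\delta$ with the lift. This proves Claim 2.

\medskip
Let $K_{m,p}$ be $K$ with $m-1$ small trefoils tied in it. This does not change $\ell$. Proposition \ref{prop:lower} gives the bound on $b_2$. It also gives $g(K_{m,p})=3$, and hence $v(K_{m,p})=3$. Each trefoil adds one maximum of the height function, so $b_1\le m$. The trefoils supply $3^m$ Fox 3-colorings, and a coloring is determined by the colors of the overbridges, so $b_1\ge m$.
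\end{proof}

If we measure by genus instead of virtual crossings, the separation already occurs on the torus.

\begin{theorem}\label{thm:torus}
For every $m\ge1$, there are virtual knots of genus one with $b_1=m$ and $b_2$ arbitrarily large.
\end{theorem}

\begin{proof}
Let $\Sigma=\mathbb R^2/\mathbb Z^2$. Choose a loop $\delta:[\frac14,\frac34]\to\mathbb R^2\setminus\mathbb Z^2$ based near the origin. We require its winding number $w(z)$ to be $1$ about each nonzero lattice point $z$ in $(-p/2,p/2)^2$, and $0$ about all other lattice points. Join the strands $t\mapsto(0,t)$ and $t\mapsto(\delta(t),t)$ by a small cap and a small cup. The resulting curve in $\mathbb R^2\times I$ projects to a null-homotopic knot $K\subset\Sigma\times I$ with one maximum.

Adding the winding numbers of the four pairs of strands, we see that the curve links its translate by $z\neq0$ exactly $\pm(w(z)+w(-z))$ times. In the cover with group $G=(\mathbb Z/p)^2$, this gives $\ell(\gamma)=\pm2$ for all $p^2-1$ nontrivial elements. Tie in $m-1$ trefoils as before, apply Proposition \ref{prop:lower}, and let $p$ grow.
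\end{proof}

\section{Simplifying walls}\label{sec:walls}

In this section, $Q$ is a compact connected oriented surface other than $S^2$, and $h$ is a height function on $M=Q\times I$. We let $T\subset M$ be a compact properly embedded 1-manifold with its endpoints on $\partial Q\times I$.

\begin{definition}
A \textit{wall} is a properly embedded surface in $M$, transverse to $T$ and missing $\partial T$, of one of two kinds:
\begin{enumerate}
\item an annulus with one boundary circle in the top and one in the bottom, neither of them null-homotopic;
\item a rectangle with one edge in the top, one in the bottom, and two edges in $\partial Q\times I$ along which $h$ is monotone.
\end{enumerate}
The points where a wall meets $T$ are its \textit{punctures}.
\end{definition}

Let $F$ be a nonempty union of disjoint walls. We assume that $h$ is Morse on $T$ and on $F$. An \textit{event} is a critical point of $h|_T$ or $h|_F$, a puncture, or an endpoint of $T$. We assume that the events have distinct heights.

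A regular level curve $c$ of $F$ is \textit{trivial} if it bounds a disk $D_c\subset F$. Its \textit{weight} is then the number of punctures in $D_c$. A trivial curve also bounds a disk in its level surface, and that disk contains no nontrivial curves. A \textit{fold} is a core circle of an annulus wall, missing $T$, along which the height on $F$ has a nondegenerate (Morse--Bott) maximum or minimum.

Our goal is to remove all trivial curves at no cost to $T$. This is a relative of Schubert's additivity theorem \cite{Sch}, which has modern proofs by Doll \cite{Dol}, Schultens \cite{Sls}, and Taylor and Tomova \cite{TT2}. The signed count below resembles the net extent of \cite{TT1}, and the strands through the lids of our boxes play the role of the ghost arcs there. We need to keep the given walls, so we argue directly.

For a tangle $\tau$ in a 3-ball $B$, let $\nu(\tau)$ be the least number of critical points on $\tau$ of the radial function. The minimum is over all identifications of $B$ with the round ball for which this function is Morse on $\tau$ and the center misses $\tau$. A \textit{box} is a cylinder $D^2\times I$, with one of its two horizontal faces designated as the \textit{lid}.

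\begin{lemma}\label{lem:box}
Identify $\partial B$ with the boundary of a box, so that $\epsilon\in\{0,1\}$ endpoints of $\tau$ lie on the lid and the others lie on the opposite face. Then the identification extends over $B$ so that the height has $\nu(\tau)-\epsilon$ critical points on $\tau$.
\end{lemma}

\begin{proof}
Take a radial function realizing $\nu(\tau)$. If $\epsilon=0$, choose a monotone path from $\partial B$ to the center that misses $\tau$. If $\epsilon=1$, follow $\tau$ inward from the distinguished endpoint to its first critical point, and continue to the center along a monotone path that misses the rest of $\tau$. After a level-preserving isotopy, the path is a radius.

Remove a thin neighborhood of this radius. The removed ball meets $\partial B$ in a disk. It either misses $\tau$, or meets it in one unknotted arc with exactly one end on that disk. So the remaining pair is diffeomorphic to $(B,\tau)$. It is a box whose levels are the remains of the concentric spheres, and we take its inner face as the lid. When $\epsilon=1$, one critical point has been removed. The distinguished strand now ends on the side of the box, and we slide its end to the lid, keeping the strand monotone.

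Reflecting the factor $D^2$ if necessary, our identification of $\partial B$ differs from the prescribed one by an orientation-preserving diffeomorphism. This diffeomorphism preserves $\partial\tau$ and the distinguished endpoint. It is therefore isotopic, relative to $\partial\tau$, to one supported in the face opposite the lid. Inserting a braid next to that face corrects the difference and adds no critical points.
\end{proof}

\begin{proposition}\label{prop:walls}
Suppose that $h$ has $n$ critical points on $T$, and that every trivial curve has weight at most one. Then some height function has at most $n$ critical points on $T$, and has no critical points on $F$ apart from finitely many folds.

Moreover, if all punctures lie in one subannulus that is a union of nontrivial level curves of $h$, then no fold separates two punctures.
\end{proposition}

\begin{proof}
Choose levels $L_0,\dots,L_N$, running from the bottom to the top, with at most one event in each \textit{slab} between consecutive levels and none on the levels themselves. They cut $F$ into \textit{pieces}. Choose a bicollar $F\times[-1,1]$ that meets $T$ and all the $L_i$ in products.

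For each trivial curve $c$ in one of the $L_i$, pick $s_c\in(0,1)$, in such a way that $s_c<s_{c'}$ whenever $D_{c'}\subsetneq D_c$. Surger all the levels at once, replacing each $c\times(-s_c,s_c)$ by the two \textit{caps} $D_c\times\{\pm s_c\}$. The resulting surfaces are embedded and disjoint. Each $L_i$ becomes a copy $\widehat L_i$ of $Q$, which contains the nontrivial curves, together with some spheres that miss $F$. Since $M$ is irreducible, each such sphere $S$ bounds a ball $B_S$. This ball misses $F$, because walls reach $\partial M$. Hence it also misses every $\widehat L_i$.

The surgered surfaces cut $M$ into \textit{regions}, which arise from the slabs as follows. Suppose that all boundary curves of a piece $Y$ are trivial. Then $Y$ is a disk $D_c$ with at most two smaller disks $D_{c'}$ removed. The slab is cut along $Y$, and on the positive side the collar $Y\times[0,1]$ is replaced by the \textit{plug}
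\[
\bigl(D_c\times[s_c,1]\bigr)\setminus\textstyle\bigcup_{c'}\bigl(\operatorname{int}D_{c'}\times(s_{c'},1]\bigr).
\]
The same happens on the negative side. A plug is a ball attached along a copy of $Y$, and the rest of its boundary consists of one cap for each curve of $\partial Y$. By the hypothesis on weights, it contains at most one arc of $T$, and that arc is unknotted. Such an arc is unique up to isotopy, so we may draw it in any standard way. If instead $Y$ has both nontrivial boundary curves and a trivial one $c$, then the slab is not cut along $Y$, and it receives the 2-handle $D_c\times[-s_c,s_c]$.

Call a region a \textit{block} if it is presented as $S^2\times I$ or $Q\times I$ with at most one box removed from its interior. We require that $T$ meet the lid in $\epsilon\le1$ points, and otherwise meet the box only in the opposite face. The \textit{cost} of a block is the number of critical points of its $I$-coordinate on $T$, minus $\epsilon$. Here $\epsilon=0$ if there is no box. A ball missing $T$ has cost $0$.

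Boxes arise in the following way. A product with a 2-handle attached to one end, along the boundary of a disk, is a product with a box removed. The box sits on the disk, and the 2-handle covers its lid. If the end is a sphere, either of the two complementary disks may be used.

\medskip
\textbf{Claim 1}: Every region is a block or a ball missing $T$, and the costs add up to $n$.

The plugs of a piece containing no event are products, with vertical arcs if any. So we only need to examine the event in each slab.
\begin{enumerate}
\item \textit{A critical point of $T$, an endpoint, or a puncture on a nontrivial curve.} All regions of the slab are products. The cost is $1$ for a critical point and $0$ otherwise.

\item \textit{A maximum or minimum of $F$.} The piece is a disk. On its outer side, the plug restores a product. On its inner side, we get a ball missing $T$. The cost is $0$.

\item \textit{A puncture on a trivial curve.} All regions are products. In both plugs, the arc runs monotonically from the puncture to the cap of the outer curve of the piece. From the puncture, $T$ goes up on one side and down on the other. So exactly one side acquires a critical point, and the cost is $1$.

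\item \textit{A saddle whose piece has three trivial boundary curves.} By symmetry, assume that $c_0$ is below and $c_1,c_2$ are above. As we go up, the level surface gains a band on one side of the piece, and is cut along an arc on the other side. On the first side, the plug fills a missing solid pair of pants and restores a product. On the second side, the cutting arc and an arc across the cap of $c_0$ form an inessential circle. The region there is a product with a 2-handle attached along this circle.

Suppose that the arcs in the plugs join the caps of $c_1$ and $c_2$. Then the arc on the first side has one minimum, and the arc on the second side is the cocore of the 2-handle. The cost is $1-1=0$. Otherwise the arcs, if present, are monotone and miss the 2-handle, and the cost is again $0$.

\item \textit{Any other saddle.} Since the wall is an annulus or a rectangle, the piece meets the two levels in two nontrivial curves and one trivial curve $c$. The region is $Q\times I$ with a 2-handle attached along $c$. The cocore belongs to $T$ exactly when $c$ has weight one. So the cost is minus the weight of $c$.
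\end{enumerate}
The disks $D_c$ in case 5 are exactly the maximal ones. Their punctures are exactly those of case 3. Hence the costs in cases 3 and 5 cancel, which proves Claim 1.

\medskip
\textbf{Claim 2}: For each sphere $S$, the number $\nu(T\cap B_S)$ is at most the total cost of the regions in $B_S$.

We use induction on the number of these regions. If the region just inside $S$ is a ball missing $T$, there is nothing to prove. Otherwise it is a block whose boundary consists of spheres. By the freedom in choosing the box, we may assume that $S$ is one end of $S^2\times I$. The other end, and the boundary of the box if there is one, bound smaller balls. Give the first ball an optimal radial function, continue this function across the block, and fill the box by Lemma \ref{lem:box}. The inductive hypothesis for the smaller balls now gives Claim 2.

\medskip
Each slab has one block of the form $Q\times I$, with ends $\widehat L_{i-1}$ and $\widehat L_i$. Fill its box, if any, by Lemma \ref{lem:box}. The filled blocks stack up to $M$ and define a new height function. By the two claims, it has at most $n$ critical points on $T$.

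In these blocks $F$ has no critical points, except in case 5. Consider that case, and say that $c$ lies in the upper level. The piece has one saddle, and it is completed by $D_c$, which is now a dome with a single maximum over the box. No other part of $F$ lies under the dome, and $T$ is monotone outside the box. Shrink the box and slide it down its strands until it is below the saddle. Then lower the dome to the level of the saddle, sliding it along the strand through the lid if there is one.

If the two nontrivial curves lie in different levels, tilting the flattened dome leaves no critical points. If they lie in the same level, the piece and the dome form an annular arch, which we perturb to have a single fold. These isotopies keep $F$ transverse to $T$, so they extend to isotopies of $(M,T)$. We may therefore regard them as changes of the height function that keep its number of critical points on $T$. Finally, folds arise only from saddles of the original $h|_F$, which gives the last assertion.
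\end{proof}

\section{Estimation from walls: one or two virtual crossings}\label{sec:upper}

\subsection{Turning the levels}\label{sec:turn}

By Lemma \ref{lem:heights}, we need to turn horizontal level surfaces into vertical ones. Proposition \ref{prop:walls} reduces this to a problem in two dimensions.

Let $K\subset\Sigma\times I$, and let $F$ be an annulus wall whose only critical points are folds. Its level curves are all parallel. Working upward by isotopy extension, we can change the product structure, without changing $h$, so that
\[
F=\zeta\times S^1\ \subset\ \Omega\times S^1,\qquad \Omega=C\times I .
\]
If $\Sigma$ is a torus, then $C$ is a circle and $C\times S^1=\Sigma$. Otherwise $C$ is an interval and $C\times S^1$ is an annulus in $\Sigma$. The embedded arc $\zeta$ runs from the bottom of $\Omega$ to the top. It is vertical near its ends and horizontal only at the folds.

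Give $\Omega$ its flat metric. Let $\theta:\zeta\to\mathbb R$ be the continuous tangent angle, with $\theta=\pi/2$ at the bottom. Let $\kappa$ be the projection to $\Omega$ of $K\cap(\Omega\times S^1)$. We may assume that $\kappa$ is generic, and straight near the punctures, where it crosses $\zeta$ transversely.

For a function $\phi:\Omega\to\mathbb R$, let $X_\phi=(\cos\phi,\sin\phi)$. The orbits of $X_0$ are the levels of $h$. We use three elementary facts.
\begin{enumerate}
\item[(T1)] Suppose that a nowhere zero vector field on a rectangle is tangent to two opposite sides, enters along the third, and leaves along the fourth. By the Poincar\'e--Bendixson theorem, every orbit crosses from the third side to the fourth. So the orbits are the levels of a new product coordinate. Its critical points on $K$ are the tangencies of $\kappa$ with the field.

\item[(T2)] Suppose that $\phi$ is prescribed on $\zeta$ and damped to $0$ across a thin neighborhood. Along the segment of $\kappa$ through a puncture, we let $\phi$ move monotonically from $0$ to its prescribed value and back. If that value satisfies $|\phi|<k\pi$, this creates at most $2k$ new tangencies.

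\item[(T3)] Consider a generic arc in $\Omega$ with at most $k$ horizontal tangencies. Erasing loops does not increase its number of monotone pieces. So we obtain an embedded arc with the same endpoints and at most $k+1$ monotone pieces. Its total turning is less than $(k+1)\pi$ in absolute value.
\end{enumerate}

\begin{proposition}\label{prop:torus}
Let $K\subset T^2\times I$ have $b$ maxima for a height function $h$, and let $F$ be a wall.
\begin{enumerate}
\item[(a)] If $F$ has one puncture, then $b_2(K)\le b+1$. In fact, there is a product structure $(\mathbb R/\mathbb Z\times S^1)\times I$ whose first coordinate $u$ has at most $2b$ critical points on $K$, and in which $F=\{u=0\}$.
\item[(b)] If $F$ has two punctures, then $b_2(K)\le\max\{2b+8,\,5b\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let $F$ be any wall with $r$ punctures whose trivial curves have weight at most one. Apply Proposition \ref{prop:walls} and write $F=\zeta\times S^1$. For an integer $j$, put $\phi=\theta-j\pi$ on $\zeta$. Extend $\phi$ by a constant along each circle of $\partial\Omega$, and damp it to $0$ outside a thin neighborhood of $\zeta\cup\partial\Omega$. Then $X_\phi$ is tangent to $\zeta$, enters along one boundary circle, and leaves along the other.

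Apply (T1) to $\Omega$ cut along $\zeta$. We get a product structure on $\Omega$ in which the orbits are the vertical arcs $\{u\}\times I$, with $\zeta=\{0\}\times I$. If $e$ new tangencies were created, then $u$ has at most $2b+e$ critical points on $K$. Compose $u$ with a function $\mathbb R/\mathbb Z\to\mathbb R$ that has just two critical points, both very close to $0$. This adds two critical points at each puncture, so Lemma \ref{lem:heights} gives
\begin{equation}\label{eq:count}
b_2(K)\le b+r+e/2 .
\end{equation}

(a) The hypothesis on weights is automatic. At the puncture, $\kappa$ is not horizontal, so its direction is an angle $\psi\in(0,\pi)$ modulo $\pi$. Since $\kappa$ is transverse to $\zeta$, we can choose $j$ so that $\phi\in(\psi-\pi,\psi)$ at the puncture. This interval contains $0$, so $e=0$.

(b) Suppose first that no trivial curve has weight two. Choose $j$ as in (a) for the first puncture. One of the two arcs of $K$ between the punctures has at most $b$ critical points. By (T3), it gives an embedded arc in $\Omega$ that meets $\zeta$ only at its ends and turns by less than $(b+1)\pi$.

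This arc and the part of $\zeta$ between the punctures form a simple closed curve with two corners. The total turning of such a curve in a flat annulus is $0$ or $\pm2\pi$. So the values of $\theta$ at the two punctures differ by less than $(b+5)\pi$, and $|\phi|<(b+6)\pi$ at the second puncture. By (T2), $e\le2(b+6)$, and \eqref{eq:count} gives $b_2(K)\le2b+8$.

Now suppose that some trivial curve has weight two. We will change the wall. Passing to a maximal disk, we find a saddle as in case 5 above whose trivial curve $c$ has both punctures in $D_c$. Flatten a thin pair of pants $Y\subset F$ around the singular curve into its level $L$, and take $c\subset\partial Y$. Then $c$ bounds a disk $D'\subset L$, and $Y\cup D'$ is a level annulus.

The interior of $D'$ meets $F\setminus D_c$ in trivial curves. Their disks in $F$ miss $Y\cup D_c$, since $Y$ contains a nontrivial curve. So these disks have no punctures. Surger $D'$ along them, innermost first, and discard the spheres. Replacing $D_c$ by the resulting disk gives a wall $F'$.

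All punctures of $F'$ lie in one connected subsurface $Z\subset F'\cap L$ containing $Y$. In particular, there are $r\le2b$ of them. Choose an essential simple closed curve in $Z$ through all the punctures. Tilt $Z$ slightly so that this curve becomes a regular level curve, and then perturb to general position. The punctures now lie in a subannulus made of nontrivial level curves, so all trivial curves have weight zero.

Apply the first part of the proof to $F'$. By the last assertion of Proposition \ref{prop:walls}, no fold separates two punctures. So we can choose $j$ with $0<\phi<\pi$ at all of them. Then $e\le2r$, and \eqref{eq:count} gives $b_2(K)\le b+2r\le5b$.
\end{proof}

\subsection{One virtual crossing}

\begin{theorem}\label{thm:one}
If $v(K)\le1$, then $b_2(K)\le b_1(K)+1$. More generally, this holds if all virtual crossings of some diagram lie on one embedded subarc that passes through no classical crossing.
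\end{theorem}

\begin{proof}
Attach a handle to $S^2$ at the ends of the subarc, and let the subarc run over the handle. This gives a representative in $T^2\times I$. The belt circle of the handle gives a wall with one puncture. If the representative is not minimal, then $K$ is classical and $b_2(K)=b_1(K)$. Otherwise, Lemma \ref{lem:heights} lets us apply Proposition \ref{prop:torus}(a) with $b=b_1(K)$.
\end{proof}

The second condition says that $K$ is the virtual closure of a classical knotoid. The virtual trefoil shows that the bound is sharp.

\subsection{Two virtual crossings}

\begin{theorem}\label{thm:two}
If $v(K)\le2$, then $b_2(K)\le5b_1(K)+9$.
\end{theorem}

\begin{proof}
Put $b=b_1(K)$. We may assume that $v(K)=2$, so that $g(K)$ is $1$ or $2$. In the standard representative $M=\Sigma\times I$ of genus two, each of the walls $A_i=a_i\times I$ and $A_i'=a_i'\times I$ has one puncture. The theorem follows from two claims.

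\medskip
\textbf{Claim 1}: If $g(K)=1$, then $b_2(K)\le\max\{2b+8,5b\}$.

By Theorem \ref{thm:kup}, we obtain the minimal representative by destabilizing along a wall $R$ with no punctures. Isotope $R$ near $\partial M$ so that $\partial R$ meets $\partial A_1\cup\partial A_2$ minimally. Then every arc of intersection joins the top to the bottom. No circle of $R\cap A_i$ is essential, since $R$ and $A_i$ have different mod 2 intersection numbers with $K$.

If there are inessential circles, take one that is innermost on $R$, and replace its disk in $A_i$ by a parallel copy of its disk in $R$. This adds no punctures and reduces the number of circles. Eventually $R$ either misses $A_i$ or cuts it into rectangles, for each $i$.

On the top torus of the destabilized manifold, consider the graph whose vertices are the capping disks and whose edges are the remaining pieces of $a_1\cup a_2$. We allow a whole curve as an edge. The complement of this graph lies in the planar surface $\Sigma\setminus(a_1\cup a_2)$. So the graph does not lie in a union of disjoint disks, and it contains an essential simple cycle. Join the pieces of $A_1\cup A_2$ under this cycle by disks in the caps $D^2\times I$. The result is a wall with at most two punctures. It has at least one, since the representative is minimal. Lemma \ref{lem:heights} and Proposition \ref{prop:torus} now give Claim 1.

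\medskip
\textbf{Claim 2}: If $g(K)=2$, then $b_2(K)\le2b+12$.

The standard representative is minimal, so some height function $h$ has $2b$ critical points on $K$. Apply Proposition \ref{prop:walls} to $A_1\cup A_2$. As in Section \ref{sec:turn}, write $A_i=\zeta_i\times S^1\subset\Omega_i\times S^1$. Since $a_1$ and $a_2$ are not parallel, we can take the two sets $\Omega_i\times S^1$ to be disjoint.

Put $\phi=\theta-\pi/2$ on $\zeta_i$, and damp it to $0$ across a thin neighborhood. The embedded arc $\zeta_i$ has total turning zero, so $\phi=0$ near both of its ends. The field $X_\phi$ crosses $\zeta_i$ from left to right, and (T1) applies to both halves of $\Omega_i$. Cut $M$ along $A_1\cup A_2$ to get $Q\times I$, where $Q$ is a four-holed sphere, and let $T$ be the cut-open knot. Keep $h$ outside the $\Omega_i\times S^1$, and extend it so that it is constant along the orbits. This is a height function on $Q\times I$.

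To count the new critical points, take an arc of $K$ between the two punctures with at most $b$ critical points of the old height. Follow this arc from the $i$th puncture until it first leaves $\Omega_i\times S^1$, and say that we pass $n_i$ critical points. Then $n_1+n_2\le b$. By (T3), we get an embedded arc $\sigma_i$ from the puncture to a vertical side of $\Omega_i$, which otherwise misses $\zeta_i$ and turns by less than $(n_i+1)\pi$.

The initial part of $\zeta_i$ followed by $\sigma_i$ is an embedded arc with one corner. It leaves the bottom vertically and ends on a vertical side, so its total turning is less than $\pi$ in absolute value. Hence $|\phi|<(n_i+3)\pi$ at the $i$th puncture. By (T2), the new height has at most
\[
2b+2(n_1+3)+2(n_2+3)\le4b+12
\]
critical points on $T$.

The walls $A_1',A_2'$ have become disjoint rectangles in $Q\times I$ with one puncture each. Each annulus of $\partial Q\times I$ contains one edge of a rectangle and one endpoint of $T$. In a once-punctured annulus, all embedded arcs joining the two boundary circles are isotopic. So we can make these edges monotone by an isotopy away from $T$. Apply Proposition \ref{prop:walls} again. Rectangles have no folds, so we may now take them to be vertical.

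Cut along the rectangles. What remains is a copy of $M$ with the two thickened handles $H_i\times I$ removed. It has the form $\Omega\times S^1$, where $\Omega$ is a square. The tangle in it has eight endpoints, all on the two vertical sides, and the height has at most $4b+12$ critical points on the tangle.

Now take $\phi=\pi/2$ on $\partial\Omega$, damped to $0$ across a thin collar. Each endpoint creates at most one tangency. By (T1), we get a new product structure whose horizontal coordinate $u$ runs from one side to the other and has at most $4b+20$ critical points on the tangle.

Finally, glue back the $H_i\times I$ with their original product structures. Each gluing map is isotopic to a product map. Carrying out this isotopy in a collar inserts an annular braid, on which $u$ is monotone. Extend $u$ over $H_1\cup H_2$ with one critical point on each of the four arcs. We obtain a function on $\Sigma$ with at most $4b+24$ critical points on $K$, and Lemma \ref{lem:heights} gives Claim 2.
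\end{proof}

\subsection{Virtualizing a crossing of a classical knot}

\begin{corollary}\label{cor:data}
Let $K$ be obtained from any classical diagram of a knot $J$ by making one crossing virtual. Then $b_1(K)\ge b_1(J)-1$.
\end{corollary}

\begin{proof}
Form the representative in $T^2\times I$ as in Theorem \ref{thm:one}, running the former overstrand over the handle. Let $F$ be its wall with one puncture. Cutting along $F$ gives an arc $\tau$ in $[0,1]\times S^1\times I$. We recover $J\subset S^2\times I$ by capping both copies of $F$ with $D^2\times I$, and joining the ends of $\tau$ through the caps and over the top. This description does not depend on the product structure.

Suppose that the representative is minimal. By Lemma \ref{lem:heights} and Proposition \ref{prop:torus}(a), the coordinate $u\in[0,1]$ can be chosen with at most $2b_1(K)$ critical points on $\tau$. It extends to the standard height function of $S^2$, and the closing arc adds one maximum and one minimum. Thus $J$ has bridge number at most $b_1(K)+1$.

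Otherwise there is a wall $R$ with no punctures. The class $[K]$ is a multiple of the class of the core of $R$, and it meets $F$ algebraically once. So we can arrange that $R\cap F$ consists of one arc and some inessential circles. The disks that these circles bound in $F$ have no punctures, since $K$ meets every sphere, embedded or not, an even number of times. We can therefore remove the circles by surgery on $R$. Then $R$ becomes a meridian disk of the solid torus $[0,1]\times S^1\times I$ that misses $\tau$. Hence $\tau$ is a straight arc with a local knot tied in it, and both $J$ and $K$ are that knot.
\end{proof}

The trefoil gives equality. The virtual knots in the data set of \cite{PVN} come from the $1{,}388{,}705$ prime knots with 16 crossings, of which only $2{,}752$ are 2-bridge \cite{ES}. By Corollary \ref{cor:data}, none of the others can yield a 1-bridge knot, whichever diagram and crossing are chosen. By Theorem \ref{thm:one}, each known value of $b_1$ in that data set also leaves only two possible values of $b_2$.

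\section{Conclusions}\label{sec:concl}

The first bridge number controls the second for knots with at most two virtual crossings, and for no larger number. The proofs suggest a reason for this threshold. The complement of the virtual crossings in $S^2$ is a disk or an annulus when there are at most two, and in a thickened annulus horizontal levels can be turned into vertical ones. With three, the complement is a pair of pants, in which a single overbridge can carry arbitrarily many independent linking numbers.

The constants in Theorem \ref{thm:two} are unlikely to be optimal, and we have not determined whether the difference $b_2-b_1$ is bounded when $v=2$. It would also be interesting to know whether knots with $v=3$ and genus two can have $b_1=1$ and arbitrarily large $b_2$.

\end{document}
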